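# A paintbox theorem for non-exchangeable feature allocations with sublinear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchangeable partitions and feature allocations are described by paintbox theorems, which force every recurring feature to grow linearly. Several projective models with sublinear growth have been constructed, and in this article we prove a paintbox theorem for that setting. The symmetry is that two objects may trade two previously seen features without changing the probability of the data. Under a recurrence condition, every allocation with this symmetry is a unique mixture of *growing paintboxes*, in which objects sample independently among the features already born, according to fixed weights whose sum may be infinite. For partitions the classification needs no condition. In the irreducible case all features grow on one latent clock, and sublinear growth corresponds to infinite total weight. Features of finite size behave differently: their sizes determine the law in a sparse regime, but in general can be shared by uncountably many extreme laws. The method also determines which infinite Rasch models are extreme.

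## 1 Introduction

A feature allocation records which features are held by each object in a sequence, such as the authors of an article, the cast of a film or the endpoints of an edge. Partitions are the case of one feature per object. The standard priors for such data, including the Indian buffet process (Griffiths and Ghahramani, 2011), rest on the paintbox theorems of Kingman (1978), Pitman (1995) and Broderick, Pitman and Jordan (2013). These theorems start from a symmetry and deduce the form of every model that has it.

They also imply that a feature seen twice is held by a positive fraction of all objects, which is unrealistic in many applications (Miller et al., 2015). Di Benedetto, Caron and Teh (2020, 2021) and Bloem-Reddy and Orbanz (2017) obtain sublinear growth by giving up exchangeability while keeping projectivity. Their models are particular constructions. They leave open which symmetry replaces exchangeability, which other models share it, and whether fixed weights and a slowed clock are modelling choices or necessities.

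This article answers these questions. We identify a symmetry, swap invariance, and classify the recurrent laws that have it. Weights, conditional independence and a common clock all follow from the symmetry. We also show that the picture changes when features stop growing.

Section 2 gives background and Section 3 introduces the symmetry. Section 4 contains the representation theorems and Section 5 the asymptotic properties. Section 6 discusses related work. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Feature allocations in order of appearance

Write $[K]=\{1,\dots,K\}$. A *feature allocation* is a sequence $Z=(Z_i)_{i\ge1}$ of finite subsets of $\mathbb N$ such that $Z_1\cup\dots\cup Z_n=[K_n]$ for every $n$, with $K_0=0$. An unlabelled allocation is put in this form by numbering its features in order of appearance, breaking ties uniformly at random. Let $Z_{1:n}=(Z_1,\dots,Z_n)$ and
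$$z_{ik}=\mathbb 1_{k\in Z_i},\qquad A_k=\{i:k\in Z_i\},\qquad b_k=\min A_k,\qquad m_{n,k}=\sum_{i\le n}z_{ik}.$$
We call $b_k$ the *birth time* of feature $k$ and $m_{n,k}$ its *size*. The feature is *infinite* if $A_k$ is infinite.

The *old features* of object $i$ are $S_i=Z_i\cap[K_{i-1}]$, and $r_i=|S_i|$. The sequence $(K_i,r_i)_{i\ge1}$ is the *skeleton*. It gives the numbers of new and old features of each object, and together with $(S_i)$ it determines $Z$.

### 2.2 A model with sublinear growth

Di Benedetto et al. (2020) take a completely random measure $B=\sum_j\omega_j\delta_{\theta_j}$ on $\mathbb R_+$ and a parameter $\xi>0$. They set $T_n=n^{1/(1+\xi)}$, $Y_n=n^{\xi/(1+\xi)}$ and $\Delta_n=T_n-T_{n-1}$. Atom $j$ becomes available once $\theta_j\le Y_i$, and then produces latent Poisson events at rate $\omega_j$. Object $i$ takes it if an event falls in $(T_{i-1},T_i]$, which has probability
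$$\bigl(1-e^{-\omega_j\Delta_i}\bigr)\mathbb 1_{\theta_j\le Y_i}.\tag{1}$$
The size of the feature is then asymptotic to $\omega_jT_n$.

## 3 Swap-invariant feature allocation models

Let features $j,k$ both be born before objects $i$ and $i'$. Suppose $i$ holds $j$ but not $k$, and $i'$ holds $k$ but not $j$. A *swap* makes the two objects trade these features. We call $Z$ **swap-invariant** if, for every $n$, two values of $Z_{1:n}$ that differ by a swap have the same probability.

**Proposition 1 (sufficient statistic).** *$Z$ is swap-invariant if and only if, for every $n$, the probability of $Z_{1:n}$ depends only on*
$$t_n=\bigl((K_i,r_i)_{i\le n},\ (m_{n,k})_{k\le K_n}\bigr).$$

The following models are therefore swap-invariant.

- Exchangeable and partially exchangeable partitions, and all allocations with an exchangeable feature probability function, including the Indian buffet process.
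- The $(\alpha,T)$-urns of Bloem-Reddy and Orbanz (2017), by their Proposition 1.
- The partitions of Di Benedetto et al. (2021), and the partition of the time-ordered latent events of model (1). Given $B$ and the event times, a sequence of atoms has probability proportional to the product of its weights, provided each atom is available at its first use. Summing over the atoms that may represent each block gives a function of $t_n$.
- Model (1) with the link $1-e^{-x}$ replaced by $x/(1+x)$, which agrees with it to first order. Given $B$, atom $j$ is then held by exactly the objects in a non-empty $A\subseteq[n]$ with probability $\prod_{i\in A}\Delta_i$ times a function of $j$, $n$, $\min A$ and $|A|$.

The statistic $t_n$ adds two things to the sizes: the birth times, and the number of features of each object. Sublinear growth is lost if either is dropped.

**Proposition 2 (both additions are needed).**

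*(a) Suppose the probability of $Z_{1:n}$ depends only on $(K_i)_{i\le n}$ and the sizes, for every $n$. Then almost surely each feature is held by a single object or grows linearly.*

*(b) Suppose that, for every $n$ and with the $K_n$ features labelled uniformly at random, the probability of the matrix $(z_{ik})$ depends only on its row and column sums. If almost surely every size is $o(n)$ and the non-empty objects have positive lower density, then almost surely no two objects share a feature.*

## 4 Representation

### 4.1 The growing paintbox

Fix a skeleton, *weights* $\omega_k>0$ and *ranks* $h_k\in\mathbb R$. Let $\mathcal C_i$ be the collection of $r_i$-element subsets of $[K_{i-1}]$ with maximal total rank. The **growing paintbox** draws the sets $S_i$ independently, with
$$\Pr(S_i=S)\propto\prod_{k\in S}\omega_k,\qquad S\in\mathcal C_i.\tag{2}$$
The weights need not be summable. The ranks allow one feature to be infinitely heavier than another. For instance, the singletons of Kingman's paintbox have lower rank than its infinite blocks. The paintbox is *flat* if all ranks are equal, and then (2) is conditional Poisson sampling (Hájek, 1964).

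### 4.2 Main theorem

Object $i$ *separates* features $j$ and $k$ if $i>\max(b_j,b_k)$ and $z_{ij}\ne z_{ik}$. Two features are *twins* if only finitely many objects separate them. An object is *transient* if it separates a pair of twins.

An allocation is **recurrent** if it has no transient object, that is, if features that are separated once are separated infinitely often. It is **irreducible** if every $A_k$, and every $A_j\setminus A_k$ with $j\neq k$, is infinite. Irreducible allocations are recurrent. A law has one of these properties if it holds almost surely. A swap-invariant law is *extreme* if it is not a non-trivial mixture of swap-invariant laws.

**Theorem 3 (paintbox representation).**

*(a) Every mixture of growing paintboxes is swap-invariant.*

*(b) The recurrent extreme laws are exactly the recurrent growing paintboxes. Every recurrent swap-invariant law is a mixture of these laws, with a unique mixing distribution. If it is irreducible, the paintboxes are flat and, almost surely,*
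$$\frac{\omega_j}{\omega_k}=\lim_{n\to\infty}\frac{|(A_j\setminus A_k)\cap[n]|}{|(A_k\setminus A_j)\cap[n]|},\qquad j\ne k.\tag{3}$$

*(c) Under any extreme law, recurrent or not, the skeleton and the set of transient objects are non-random. There are weights and ranks such that each non-transient object has distribution (2) and is independent of the family of all other objects. If $\sup_ir_i<\infty$ and there are infinitely many infinite features, only finitely many objects are transient.*

Choosing an irreducible swap-invariant model therefore amounts to choosing a prior for a skeleton and a sequence of weights. Equation (3) estimates the weights consistently, up to scale, without knowledge of the growth rate.

### 4.3 Partitions

For partitions we can also describe the transient part. Given a skeleton and integers $c_k\ge0$, the *urn scheme* starts with an empty urn. Object $i$ draws $r_i$ balls uniformly without replacement and takes their colours as its old features. It then adds $c_k$ balls of colour $k$ for each feature $k$ that it introduces. The parameters must be such that the urn always holds enough balls.

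**Theorem 4 (partitions).** *A law on partitions is extreme swap-invariant if and only if, for some skeleton and some $\tau\in\mathbb N\cup\{\infty\}$, it has the following form.*

1. *The objects $i<\tau$ follow an urn scheme in which almost surely every ball is drawn before $\tau$.*
2. *If $\tau<\infty$, object $\tau$ starts a block. The blocks born from $\tau$ on have weights $\omega_k\ge0$, the first of them positive. Each object $i>\tau$ with $r_i=1$ independently joins an existing block $k$ of this kind with probability $\omega_k/W_i$. Here $W_i$ is the total weight born before $i$, and $\sum_{i>\tau}r_i/W_i=\infty$.*

In particular, a swap-invariant partition with an infinite block has only finitely many finite blocks other than singletons.

### 4.4 Independent features

In models built from a completely random measure, the sets $A_k$ form a Poisson process on the non-empty subsets of $\mathbb N$. Among such models, the symmetry forces the logistic form of (1).

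**Proposition 5 (Poisson allocations).** *Suppose the sets $A_k$ form a Poisson process, and that the mean number $\Lambda_n(A)$ of features with $A_k\cap[n]=A$ is positive and finite for all $n$ and all non-empty $A\subseteq[n]$. Then $Z$ is swap-invariant and irreducible if and only if it is generated as follows. Each object $b$ independently introduces features whose weights form a Poisson process with finite intensity $\nu_b$ on $(0,\infty)$. Given the weights, each later object $i$ takes feature $k$ independently with probability*
$$\frac{\omega_k\Delta_i}{1+\omega_k\Delta_i},$$
*where the constants $\Delta_i>0$ satisfy $\sum_i\Delta_i/(1+\Delta_i)^2=\infty$.*

### 4.5 Arrays without birth times

A random $X\in\{0,1\}^{\mathbb N\times\mathbb N}$ is *summarised* if the probability of each finite upper-left corner depends only on its row and column sums. The *Rasch law* has independent entries with odds $\alpha_i\beta_j\in(0,\infty)$. Lauritzen (1988; see also 2003) showed that
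$$\sum_i\frac{\alpha_i}{(1+\alpha_i)^2}=\sum_j\frac{\beta_j}{(1+\beta_j)^2}=\infty\tag{4}$$
is necessary for this law to be extreme among summarised laws, and that a stronger condition is sufficient. Call $X$ irreducible if every ordered pair of distinct rows, and of distinct columns, shows the pattern $(1,0)$ infinitely often.

**Proposition 6 (Rasch laws).** *A Rasch law is extreme if and only if (4) holds. A summarised law is a mixture of such Rasch laws if and only if it is irreducible.*

## 5 Asymptotic Properties

We write $a_n\sim a'_n$ if the ratio tends to one, and $a_n\asymp a'_n$ if it is eventually bounded away from $0$ and $\infty$.

### 5.1 Features of unbounded size

Let $Z$ be swap-invariant and irreducible, with at least one feature, and condition on its paintbox. Let $e_r$ be the elementary symmetric polynomial of degree $r$, with $e_{-1}=0$. Define
$$\Delta_i=\frac{e_{r_i-1}(\omega_1,\dots,\omega_{K_{i-1}})}{e_{r_i}(\omega_1,\dots,\omega_{K_{i-1}})},\qquad T_n=\sum_{i\le n}\min(1,\Delta_i).$$
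These play the roles of the sequences with the same names in Section 2.2.

**Proposition 7 (a common clock).** *We have $T_n\to\infty$, and the following hold.*

*(a) Almost surely, $m_{n,k}\asymp T_n$ for every $k$.*

*(b) If $\sum_k\omega_k<\infty$, then $T_n\asymp\#\{i\le n:r_i\ge1\}$. If $\sum_k\omega_k=\infty$, then $T_n=o(r_1+\dots+r_n)$.*

*(c) Suppose $\Delta_i\to0$, which holds whenever $r_i=o\bigl(\sum_{k\le K_{i-1}}\omega_k/(1+\omega_k)\bigr)$. Then almost surely $m_{n,k}\sim\omega_kT_n$. As $t\to\infty$, any finite number of the point processes $\sum_{i\in A_k}\delta_{T_i-t}$ converge jointly in law to independent Poisson processes with rates $\omega_k$.*

Suppose that $r_1+\dots+r_n=O(n)$ and that the objects with an old feature have positive lower density. Then sizes are sublinear exactly when the total weight is infinite. By (c), the latent Poisson processes of Section 2.2 reappear in every model of the class with $\Delta_i\to0$.

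Every strictly decreasing sequence $\Delta_i\to0$ with divergent sum occurs. Take $K_i=i$ and, for $i\ge2$, $r_i=1$ and $\omega_1+\dots+\omega_{i-1}=1/\Delta_i$.

### 5.2 Features of finite size

Now suppose that all features are finite. The skeleton and the numbers $c_k=|A_k|-1$ are the *margins*. For partitions they determine the law, by Theorem 4. This remains true for sparse allocations. For $k\le K_n$ and $i>n$, put
$$\lambda_{n,k}=|A_k|-m_{n,k},\qquad\mu_{n,i}=|Z_i\cap[K_n]|.$$
Both families sum to $N_n=\sum_{k\le K_n}c_k-\sum_{i\le n}r_i$. Call $Z$ *dilute* if $N_n\to\infty$ and
$$\sum_k\lambda_{n,k}^2+\sum_i\mu_{n,i}^2=O(N_n).$$
The displayed condition is automatic when $(r_i)$ and $(c_k)$ are bounded.

**Proposition 8 (uniqueness).** *For given margins there is at most one swap-invariant law that is almost surely dilute. If it exists and $(c_k)$ is bounded, it is the limit, as $n\to\infty$, of the urn scheme conditioned on none of the first $n$ objects drawing two balls of one colour.*

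Without diluteness the conclusion fails.

**Theorem 9 (hidden parameters).** *There are margins, with every $c_k$ finite, that are shared by uncountably many mutually singular extreme swap-invariant laws.*

All features in this example are twins. Hence no extension of Theorem 3(b) to all swap-invariant laws can use only the skeleton and the limiting values, ratios and differences of the sizes as parameters.

## 6 Discussion

In the paintbox theorems of Kingman (1978), Pitman (1995), Broderick et al. (2013) and Campbell et al. (2018), an infinite block or feature has positive frequency. Gnedin (2026) gives a recent account of symmetries of partitions. Theorems 3 and 4 cover the case where infinite features have frequency zero.

Conditioning on birth times was used by Griffiths and Spanò (2007) for Gibbs partitions. The closest work is that of Bloem-Reddy and Orbanz (2017). They assume a degree-biased sampling rule and derive a representation like part 2 of Theorem 4, with weights built from independent beta variables. Here no sampling rule is assumed, and objects may hold any number of features. Lauritzen (2003) classified summarised arrays whose rows and columns are also exchangeable. Proposition 6 uses no exchangeability.

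Several ingredients are classical. Swaps are due to Ryser (1957). Comparing two items through the subjects who respond differently to them goes back to Rasch (1960). Extracting exchangeable subsequences under a recurrence condition follows Diaconis and Freedman (1980).

Three limits of the results should be noted. Model (1), with its original link, is covered only through its latent partition. The skeleton and weights have an arbitrary law, so power laws require further assumptions. Finally, we have not classified the transient part beyond Theorem 4 and Proposition 8. In particular, we do not know whether Theorem 9 can hold with bounded $r_i$.

---

# Supplementary Material

## 7 Tools

### 7.1 Extreme laws

Let $\mathcal G_n=\sigma(t_n,Z_{n+1},Z_{n+2},\dots)$. These $\sigma$-fields decrease, since $t_{n+1}$ is a function of $t_n$ and $Z_{n+1}$. Let $\mathcal G=\bigcap_n\mathcal G_n$.

By Proposition 1, $Z$ is swap-invariant exactly when, for each $n$ and given $\mathcal G_n$, the sequence $Z_{1:n}$ is uniform on the finite set of allocations with the observed $t_n$. We use the following standard facts about such families of laws (Dynkin, 1978; Diaconis and Freedman, 1984).

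- A law in the family is extreme if and only if $\mathcal G$ is trivial under it.
- Distinct extreme laws are mutually singular.
- Every law in the family is a unique mixture of extreme laws. Its *components* are its conditional laws given $\mathcal G$.

The skeleton and the numbers $|A_k|$ are $\mathcal G$-measurable, so they are non-random under an extreme law. The three facts also hold for summarised arrays, with $\mathcal G_n$ generated by the margins of the $n\times n$ corner and the entries outside it.

### 7.2 Weighted binary sequences

**Lemma 10.** *Let $\gamma_i>0$, and let $X$ be a binary sequence with $\Pr(X_{1:n}=x)=v_n(\sum_ix_i)\prod_i\gamma_i^{x_i}$ for some functions $v_n$.*

*(i) If $\sum_i\gamma_i/(1+\gamma_i)^2<\infty$, then almost surely $X$ is constant or $X_i=\mathbb 1_{\gamma_i>1}$ for all large $i$.*

*(ii) Otherwise $X$ is a mixture, over $w\in[0,\infty]$, of independent sequences with odds $w\gamma_i$. The parameter $w$ is almost surely a function of $X$ that is unaffected by changing finitely many entries.*

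*Proof.* (i) For $a\ne i$,
$$\Pr(X_a=0,X_i=1)=\frac{\gamma_i}{\gamma_a}\Pr(X_a=1,X_i=0)\le\frac{\gamma_i}{\gamma_a}.$$
This is summable over $\{i:\gamma_i\le1\}$ for fixed $a$, and over $\{a:\gamma_a>1\}$ for fixed $i$. Apply the Borel–Cantelli lemma.

(ii) The mixture representation is known (Pitman, 1978; Lauritzen, 1988, Chapter II; see Barber et al., 2024, Theorem 7). For rational $u>0$, consider
$$\sum_{i\le n}\Bigl(X_i-\frac{u\gamma_i}{1+u\gamma_i}\Bigr).$$
Given $w\in(0,\infty)$ with $w\ne u$, its variance and the absolute value of its mean both have order $\sum_{i\le n}\gamma_i/(1+\gamma_i)^2$. By the strong law it tends to $+\infty$ if $w>u$ and to $-\infty$ if $w<u$. The same holds directly for $w\in\{0,\infty\}$. These limits determine $w$. ∎

## 8 Proofs

### 8.1 Proof of Proposition 1

A swap preserves $t_n$. It remains to connect any two allocations with the same $t_n$ by swaps. We use induction on $K=K_n$.

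Among the objects $b_K<i\le n$, let $I$ consist of the $m_{n,K}-1$ with the largest $r_i$, with ties broken by index. Suppose the set of objects that hold $K$ as an old feature is not $I$. Choose $i\notin I$ with $K\in S_i$, and $i'\in I$ with $K\notin S_{i'}$. Since $r_{i'}\ge r_i$, there is $j\in S_{i'}\setminus S_i$. As $b_j\le b_K<\min(i,i')$, the two objects can swap $j$ and $K$.

Repeating this moves feature $K$ onto $I$ in both allocations. After deleting that feature, the two allocations again have equal statistics, and the induction hypothesis applies. ∎

### 8.2 Proof of Proposition 2

(a) Given $b_k=b$, the sequence $(z_{ik})_{i>b}$ is exchangeable. By de Finetti's theorem it is identically zero or has positive frequency.

(b) Fix objects $a\ne a'$ and $d\ge1$, and let $E=\{Z_a\cap Z_{a'}\ne\emptyset,\ |Z_{a'}|=d\}$. Take a third object $i$, and work in a uniformly labelled matrix containing all three rows. Condition on the rows other than $a',i$, on the union and intersection of these two rows, and on their sums. Their symmetric difference is then split uniformly between them.

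The event $\{|Z_{a'}|=d,\ Z_i\not\subseteq Z_{a'}\}$ is determined by the conditioning. On it, each element of the union lies in $Z_i$ with conditional probability at least $1/(d+1)$. Hence
$$\Pr(E,\ Z_i\not\subseteq Z_{a'})\le(d+1)\Pr(Z_a\cap Z_i\ne\emptyset).$$
Average over $i\le n$. The right side tends to zero, because the features of $a$ have size $o(n)$. The objects with $Z_i\not\subseteq Z_{a'}$ have positive lower density, because the features of $a'$ have size $o(n)$. Fatou's lemma gives $\Pr(E)=0$. ∎

### 8.3 Proof of Theorem 3

**Part (a).** Under a paintbox, an allocation of $n$ objects with the prescribed skeleton has probability proportional to $\prod_k\omega_k^{m_{n,k}-1}$ if $S_i\in\mathcal C_i$ for all $i\le n$. Otherwise its probability is zero. The condition holds exactly when
$$\sum_kh_k(m_{n,k}-1)=\sum_{i\le n}\ \max_{S\subseteq[K_{i-1}],\,|S|=r_i}\ \sum_{k\in S}h_k.$$
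The probability is therefore a function of $t_n$, and mixtures inherit this property.

For parts (b) and (c), fix an extreme law. Its skeleton is non-random.

**Step 1: two features.** Let $D_{jk}$ be the set of objects that separate $j$ and $k$. The event that it is infinite belongs to $\mathcal G$, so has probability zero or one. Suppose it has probability one.

List $D_{jk}$ as $i_1<i_2<\cdots$ and put $\varepsilon_l=z_{i_lj}$. Let $\mathcal H_{jk}$ be generated by the allocation after erasing, for each $i\in D_{jk}$, which of $j,k$ that object holds. Thus $\mathcal H_{jk}$ records $D_{jk}$ and all the other features.

On the event $\{i_l=i,\ i_{l'}=i'\}$, transposing $\varepsilon_l$ and $\varepsilon_{l'}$ is either the identity or the swap of $j,k$ between $i$ and $i'$. It preserves this event, the law of $Z$ on it, and the erased allocation. So $(\varepsilon_l)$ is exchangeable given $\mathcal H_{jk}$. Its limiting frequency is $\mathcal G$-measurable, hence equal to a constant $p_{jk}=1-p_{kj}$. By de Finetti's theorem,
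$$(\varepsilon_l)\text{ is i.i.d. Bernoulli}(p_{jk})\text{ and independent of }\mathcal H_{jk}.\tag{5}$$

Let $i>\max(b_j,b_k)$, let $S\subseteq[K_{i-1}]$ contain $j$ but not $k$, and let $S'=(S\setminus\{j\})\cup\{k\}$. Let $E$ be an event determined by the objects other than $i$. Then $E\cap\{S_i\in\{S,S'\}\}\cap\{i_l=i\}$ is determined by $\mathcal H_{jk}$ and $(\varepsilon_{l'})_{l'\ne l}$. On that event, $S_i=S$ exactly when $\varepsilon_l=1$. Applying (5) and summing over $l$ gives
$$p_{kj}\Pr(S_i=S\mid Z_a,\,a\ne i)=p_{jk}\Pr(S_i=S'\mid Z_a,\,a\ne i).\tag{6}$$

**Step 2: ranks.** Write $j\preceq k$ if $A_j\setminus A_k$ is finite. This is a $\mathcal G$-measurable, hence non-random, preorder. By (5), distinct features are related in one of three ways.

- They are twins, and $j\preceq k\preceq j$.
- One, say $j$, lies strictly below the other. Then $p_{jk}=0$, and almost surely $z_{ij}\le z_{ik}$ for *every* $i>\max(b_j,b_k)$.
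- They are incomparable, and $0<p_{jk}<1$. We call them *rivals*.

Let $j,k$ be rivals and $l$ a third feature. We claim that
$$j\preceq l\ \Rightarrow\ k\preceq l,\qquad l\preceq j\ \Rightarrow\ l\preceq k.\tag{7}$$
The set $D_{jk}\setminus A_l$ is $\mathcal H_{jk}$-measurable. Where it is infinite, (5) shows that infinitely many of its elements hold $j$. So $j\preceq l$ forces it to be finite. Since $A_k\subseteq A_j\cup D_{jk}$ up to a finite set, $k\preceq l$ follows. Similarly, $l\preceq j$ forces $D_{jk}\cap A_l$ to be finite, which gives $l\preceq k$.

By (7), a feature with a rival has no twin, and two distinct rivals of one feature are rivals of each other. Being equal, twins or rivals is therefore an equivalence relation. Each class, called a *layer*, consists entirely of mutual twins or entirely of mutual rivals. Features in different layers are strictly comparable, and by (7) and transitivity the direction depends only on the layers. Embed this countable total order in $\mathbb R$, and let $h_k$ be the image of the layer of $k$.

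**Step 3: weights.** For rivals put $\rho_{jk}=p_{jk}/p_{kj}$. Let $j,k,l$ be mutual rivals. Choose an object $i$ after all three births, and a set $S$ with $\Pr(S_i=S)>0$ that contains exactly one of $j,k$.

There are three sets of cardinality $|S|$ that agree with $S$ outside $\{j,k,l\}$. Taking expectations in (6) shows that all three have positive probability. Multiplying the ratios of these probabilities around the triangle gives $\rho_{jk}\rho_{kl}\rho_{lj}=1$. Hence $\rho_{jk}=\omega_j/\omega_k$ for some positive weights on each layer of rivals. Give all other features weight one.

**Step 4: the law of an object.** By Step 2, whenever $S_i$ contains a feature, it contains every feature of higher rank in $[K_{i-1}]$. So $S_i\in\mathcal C_i$. The sets in $\mathcal C_i$ fill the layers of $[K_{i-1}]$ from the top. They leave at most one layer partly filled, and it is the same layer for all of them. Object $i$ is transient exactly when such a layer exists and consists of twins. This condition is non-random.

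Let $i$ be non-transient. Either $\mathcal C_i$ has one element, or any two of its elements are connected by successively replacing a feature with a rival. By (6), the conditional law of $S_i$ given all other objects is then (2). This law is non-random, which proves the independence in (c).

Now let $R=\sup_ir_i<\infty$. If $k$ is infinite, any finitely many features $j\succeq k$ are held together by infinitely many objects. So there are at most $R$ such features, including $k$. Hence the infinite features occupy at most $R$ layers, and those layers that consist of twins are finite. Only finitely many objects separate such twins.

An object that separates two finite features has a finite old feature, so it holds every infinite feature born before it. This is impossible once more than $R$ infinite features have been born. This completes (c).

**Step 5: part (b).** By Step 4, a recurrent extreme law is a growing paintbox. It is determined by its skeleton, its twin relation and the numbers $p_{jk}$.

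Conversely, take a recurrent paintbox. The twin relation and the limiting frequencies are tail variables of the independent sequence $(Z_i)$, so they are constant by Kolmogorov's zero–one law. Almost all components of the paintbox are recurrent and share these constants, so they coincide. The paintbox is therefore extreme.

The unique mixture representation now follows from Section 7.1. In the irreducible case all features are rivals, so there is one layer, and (3) follows from (5). ∎

### 8.4 Proof of Theorem 4

For partitions, the urn scheme gives an allocation of $n$ objects with the prescribed skeleton a probability proportional to
$$\prod_{k\le K_n}\frac{c_k!}{(c_k+1-m_{n,k})!},\tag{8}$$
read as zero if some $m_{n,k}>c_k+1$. In particular, the uniform law given $t_N$ is the urn scheme with $c_k=m_{N,k}-1$.

Fix an extreme law, and suppose first that all blocks are finite. Their sizes $c_k+1$ are non-random. For fixed $n$, almost surely $m_{N,k}-1=c_k$ for all $k\le K_n$ and all large $N$. The conditional law of $Z_{1:n}$ given $\mathcal G_N$ is thus eventually that of the urn scheme with parameters $c_k$. Taking expectations gives the stated form with $\tau=\infty$.

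Otherwise, let $\tau$ be the birth time of the first infinite block. Infinite blocks are disjoint, so they form one layer of rivals, above the finite blocks. Objects after $\tau$ are therefore not transient. By Theorem 3(c) they behave as in part 2 of the statement, with weight zero for finite blocks. The series diverges because an infinite block exists. Blocks born before $\tau$ have reached their final sizes by time $\tau-1$, so $t_{\tau-1}$ is non-random and $Z_{1:\tau-1}$ follows the urn scheme.

Conversely, take a law of the stated form. For $n<\tau$ its probabilities are given by (8). For $n\ge\tau$ they are proportional to
$$\prod_{b_k<\tau}\mathbb 1_{m_{n,k}=c_k+1}\prod_{\tau\le b_k\le n}\omega_k^{m_{n,k}-1},$$
with $0^0=1$. Here we use that the early blocks have total size $\tau-1$, so the indicators force them to contain no later object. The law is thus swap-invariant.

Its skeleton, its block sizes $|A_k|$ and the limiting size ratios of its infinite blocks are almost surely constant. By the first half of the proof, these determine each component. The law is therefore extreme. ∎

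### 8.5 Proof of Proposition 5

The numbers $K_i-K_{i-1}$ are independent Poisson variables. Given them, the features are independent, with laws that depend only on their birth times. So the probability of $Z_{1:n}$ is proportional to
$$\frac{\prod_{k\le K_n}\Lambda_n(A_k\cap[n])}{\prod_{i\le n}(K_i-K_{i-1})!}.\tag{9}$$

Assume swap invariance. Let $i\in A$ and $i'\in[n]\setminus A$ both exceed $\min A$. A swap in the allocation whose two features are $A$ and $\{1,i'\}$ gives
$$\Lambda_n(A)\,\Lambda_n(\{1,i'\})=\Lambda_n\bigl((A\setminus\{i\})\cup\{i'\}\bigr)\,\Lambda_n(\{1,i\}).$$
With $\Delta_i^{(n)}=\Lambda_n(\{1,i\})/\Lambda_n(\{1,2\})$, it follows that for some function $v_n$,
$$\Lambda_n(A)=v_n(\min A,|A|)\prod_{i\in A,\ i>\min A}\Delta_i^{(n)}.\tag{10}$$
Apply (10) at level $n+1$ to the identity $\Lambda_n(\{1,i\})=\Lambda_{n+1}(\{1,i\})+\Lambda_{n+1}(\{1,i,n+1\})$. This shows that $\Delta_i^{(n)}=\Delta_i$ does not depend on $n$.

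Lemma 10, with $\gamma_i=\Delta_i$, now applies to the entries after time $b$ of a feature born at $b$. Two such features exist with positive probability. In case (i) they would be comparable under $\preceq$, contradicting irreducibility. So case (ii) holds, and $0<w<\infty$ for the same reason. Let $\nu_b$ be the law of $w$ multiplied by $\mathbb E[K_b-K_{b-1}]$.

Conversely, the stated model satisfies (10), so (9) is a function of $t_n$. It is irreducible by the second Borel–Cantelli lemma. ∎

### 8.6 Proof of Proposition 6

Take an irreducible extreme summarised law. Step 1 of Section 8.3 applies to any two columns and gives $0<p_{jk}<1$. It also gives (6), with $S_i$ replaced by the restriction of row $i$ to any finite set of columns containing $j,k$. Step 3 then gives $p_{jk}/p_{kj}=\beta_j/\beta_k$, where we set $\beta_1=1$.

Given the other rows, each row therefore satisfies the hypothesis of Lemma 10 with $\gamma=\beta$. Case (i) contradicts irreducibility of the rows, so case (ii) holds. The parameter $w$ of row $i$ is $\mathcal G$-measurable, hence a constant $\alpha_i$. It lies in $(0,\infty)$ by irreducibility. The rows are thus independent and the law is Rasch. Irreducibility and the first Borel–Cantelli lemma give (4). It follows that every irreducible summarised law is a mixture of Rasch laws satisfying (4).

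Conversely, a Rasch law satisfying (4) is irreducible by the second Borel–Cantelli lemma. Its components are Rasch laws, whose parameters were just recovered from $X$ by limits that ignore any finite set of entries. By Kolmogorov's zero–one law the components coincide, so the law is extreme.

Finally, if the first series in (4) converges, then $\sum_i(X_{i1}-X_{i2})$ almost surely has finitely many non-zero terms. The sum is $\mathcal G$-measurable and not constant, so the law is not extreme. The second series is treated symmetrically. ∎

### 8.7 Proof of Proposition 7

For $i>b_k$ let $\pi_{ik}=\Pr(k\in S_i)$. We first show that
$$\frac{\omega_k\Delta_i}{1+\omega_k\Delta_i}\le\pi_{ik}\le\omega_k\Delta_i.\tag{11}$$
This is trivial if $r=r_i$ is zero. Otherwise, let $a_s$ be $e_s$ evaluated without $\omega_k$. Then $e_s=a_s+\omega_ka_{s-1}$ and $\pi_{ik}=\omega_ka_{r-1}/e_r$. The upper bound is $a_{r-1}\le e_{r-1}$. The lower bound is equivalent to $a_{r-1}e_r\ge e_{r-1}a_r$, which reduces to $a_{r-1}^2\ge a_{r-2}a_r$. This follows from Newton's inequalities.

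From (11),
$$\frac{\omega_k}{1+\omega_k}\min(1,\Delta_i)\le\pi_{ik}\le\max(1,\omega_k)\min(1,\Delta_i).$$
The objects are independent and $A_k$ is infinite. So $\sum_i\pi_{ik}=\infty$ and, by the strong law, $m_{n,k}\sim\sum_{b_k<i\le n}\pi_{ik}$. This proves $T_n\to\infty$, part (a), and the equivalence $m_{n,k}\sim\omega_kT_n$ when $\Delta_i\to0$.

Summing the bounds over $k\le K_{i-1}$, and using $\sum_k\pi_{ik}=r_i$, gives
$$\min(1,\Delta_i)\sum_{k\le K_{i-1}}\frac{\omega_k}{1+\omega_k}\ \le\ r_i\ \le\ \Delta_i\sum_{k\le K_{i-1}}\omega_k.$$
If the weights are summable, $\Delta_i$ is bounded below on $\{i:r_i\ge1\}$ and is zero elsewhere. If they are not, the sum on the left diverges, so $T_n=o(\sum_{i\le n}r_i)$. This proves (b) and the sufficient condition in (c).

Finally let $\Delta_i\to0$. Then $\pi_{ik}=\omega_k\Delta_i(1+o(1))$. For $j\ne k$, Newton's inequalities give
$$\Pr(j,k\in S_i)\le\omega_j\omega_k\,e_{r-2}/e_r\le\omega_j\omega_k\Delta_i^2.$$
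For a bounded interval $I$, the sum of $\Delta_i$ over $\{i:T_i-t\in I\}$ tends to the length of $I$. The Poisson limit theorem for independent rare events gives the joint convergence. ∎

### 8.8 Proof of Proposition 8

Let $\lambda,\mu$ be vectors of non-negative integers with common sum $N$. The number of binary matrices with these margins is
$$\frac{N!\,s(\lambda,\mu)}{\prod_k\lambda_k!\prod_i\mu_i!},$$
where $s(\lambda,\mu)$ is the probability that the bipartite configuration model is simple. Blanchet and Stauffer (2013, Theorem 1.1 and Remark 1.3) show that $s$ is bounded away from zero as $N\to\infty$, provided all margins are $o(N)$ and $\sum_k\lambda_k(\lambda_k-1)\sum_i\mu_i(\mu_i-1)=O(N^2)$. Hence for each $L$ there is $\delta>0$ such that, for all large $N$,
$$\textstyle\sum_k\lambda_k^2\le LN\ \text{ and }\ \sum_i\mu_i^2\le LN\quad\Longrightarrow\quad s(\lambda,\mu)\ge\delta.\tag{12}$$

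It suffices to show that two dilute extreme laws $P,P'$ with the same margins are equal. Under each, $\limsup_n(\sum_k\lambda_{n,k}^2+\sum_i\mu_{n,i}^2)/N_n$ is $\mathcal G$-measurable, hence a finite constant. Choose $L$ larger than both constants.

Let $\mathcal F_n=\sigma(A_k:k>K_n)$, which determines $\mu_n=(\mu_{n,i})_i$. Given $\mathcal F_n$, the first $K_n$ features are uniform over all placements consistent with the margins. To see this, work on the event that $\mu_{n,i}=0$ for all $i>M$. There $\mathcal F_n$ determines $\mathcal G_M$, so the claim follows by conditioning the uniform law given $\mathcal G_M$. These events increase to an almost sure event as $M\to\infty$.

Let $z$ be a value of $Z_{1:n}$ with the given skeleton and with $\lambda_k(z):=c_k+1-m_{n,k}\ge0$ for all $k\le K_n$. Counting the completions of $z$ gives
$$P(Z_{1:n}=z\mid\mathcal F_n)\propto q(z)\,s(\lambda(z),\mu_n),\qquad q(z)=\prod_k\frac1{\lambda_k(z)!}.$$
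Let $E_n=\{z:\sum_k\lambda_k(z)^2\le LN_n\}$, and let $Q_n$ be the law on $E_n$ proportional to $q$. For large $n$, on the event $\sum_i\mu_{n,i}^2\le LN_n$, (12) and $s\le1$ give
$$P(Z_{1:n}=z\mid\mathcal F_n)\ge\delta\,Q_n(z)\,P(Z_{1:n}\in E_n\mid\mathcal F_n).$$
That event and $\{Z_{1:n}\in E_n\}$ both have probability tending to one. So for all large $n$ and all $z$,
$$P(Z_{1:n}=z)\ge\tfrac\delta2Q_n(z),\tag{13}$$
and the same holds for $P'$. The total variation distance between $P$ and $P'$ is thus at most $1-\delta/2$. They are not mutually singular, so they are equal.

If $(c_k)$ is bounded, take $L\ge\sup_kc_k$. Then $E_n$ contains every admissible $z$. The urn scheme gives such a $z$ probability proportional to $q(z)$, so $Q_n$ is the conditioned urn scheme. The space of allocations with a fixed skeleton is compact. Any limit point $Q$ of $(Q_n)$ is swap-invariant, and $Q\le(2/\delta)P$ by (13). Since $P$ is extreme, $Q=P$. ∎

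### 8.9 Proof of Theorem 9

We build swap-invariant laws $P_\theta$, $\theta\in[1,2]$, such that $\theta$ can be recovered from $\mathcal G$ but not from the margins.

**Construction.** Fix the birth times, numbers $x_i\ge0$ with $\sum_ix_i<\infty$, and numbers $y_k>0$. Let the entries $z_{ik}$, $i>b_k$, be independent with odds $x_iy_k$. The probability of $Z_{1:n}$ is proportional to $\prod_ix_i^{r_i}\prod_ky_k^{m_{n,k}-1}$, so the law is swap-invariant. Every feature is almost surely finite.

Let $s_0$ be a large integer. For each $s\ge s_0$ we use the following objects and features, arranged in order of the times shown. Each feature is introduced by an auxiliary object with $x=0$.

| Item | Time | Parameter |
|---|---|---|
| one feature $g_s$ | $s-3/2$ | $y=\theta2^s$ |
| a group $O_s$ of $s^8$ objects | $s$ | $x=2^{-s}/\theta$ |
| a group $F_s$ of $s^8$ features | $2s+1/4$ | $y=2^s$ |
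| one object $u_s$ | $2s+1/3$ | $x=2^{-s}$ |

The entries $(u_s,g_s)$ are independent with odds $\theta$. Their limiting frequency recovers $\theta$ and is $\mathcal G$-measurable.

The random entries fall into four independent blocks: $(u,F)$, $(O,g)$, $(O,F)$ and $(u,g)$. The laws of the first two do not depend on $\theta$. Let $\nu$ be the law of the margins when the last two blocks are set to zero. We show that for large $s_0$,
$$d_{\rm TV}\bigl(\text{law of the margins under }P_\theta,\ \nu\bigr)\le\tfrac12\qquad\text{for all }\theta\in[1,2].\tag{14}$$

**The block $(O,F)$.** Group $O_t$ arrives after $F_s$ only if $t>2s$. So this block contains a one with probability at most
$$\sum_{s\ge s_0}\sum_{t>2s}s^8t^82^{s-t},$$
which tends to zero as $s_0\to\infty$.

**The block $(u,g)$.** Let $a_s$ be the sum of row $u_s$ in this block, and $d_s$ the sum of column $g_s$. Then $a_s\le2s+1$ and
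$$\mathbb E d_s\le\sum_{t\ge1}\min(1,2^{s-t+1})=s+2.$$
The partial sums $\varphi_s=\sum_{t\le s}a_t$ and $\psi_s=\sum_{t\le s}d_t$ therefore have expectation $O(s^2)$, uniformly in $\theta$ and $s_0$.

We absorb these sums into the fluctuations of the first two blocks. Let $M_s$ count the features in $F_s$ held by exactly one of $u_s,u_{s+1}$, and let $B_s$ count those among them held by $u_s$. Let $M'_s$ count the objects in $O_s$ that hold exactly one of $g_s,g_{s+1}$, and let $B'_s$ count those among them that hold $g_s$. Both $M_s$ and $M'_s$ are $\mathrm{Bin}(s^8,1/2)$.

Let $H$ record the first two blocks, except for which alternative occurs in each of these "exactly one" cases. Given $H$, the variables
$$B_s\sim\mathrm{Bin}(M_s,2/3),\qquad B'_s\sim\mathrm{Bin}(M'_s,1/3)$$
are independent. Put $B_{s_0-1}=B'_{s_0-1}=0$. In the first two blocks, the sum of row $u_s$ is a function of $H$ plus $B_s-B_{s-1}$. The sum of column $g_s$ is a function of $H$ plus $B'_s-B'_{s-1}$. All other margins are functions of $H$.

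Write these margins as $\Phi(H,B,B')$, where the same formulas define $\Phi$ for arbitrary integer sequences. Adding the block $(u,g)$ changes the margins to $\Phi(H,B+\varphi,B'+\psi)$.

By unimodality, shifting a binomial law by one moves it in total variation by its largest atom. For $M$ trials with success probability $1/3$ or $2/3$, that atom is $O((M+1)^{-1/2})$. Moreover $\mathbb E(M_s+1)^{-1/2}\le\sqrt2\,s^{-4}$, and likewise for $M'_s$. Since $(\varphi,\psi)$ is independent of $(H,B,B')$, adding the block $(u,g)$ changes the law of the margins by at most
$$C\sum_{s\ge s_0}s^2\cdot s^{-4},$$
for an absolute constant $C$. This also tends to zero as $s_0\to\infty$, which proves (14).

**Conclusion.** Let $\theta$ be uniform on $[1,2]$ and draw $Z$ from $P_\theta$. By (14), the joint law of $\theta$ and the margins is within distance $1/2$ of $\mathrm{Unif}[1,2]\otimes\nu$.

Suppose that every choice of finite margins admitted only countably many extreme laws. Both $\theta$ and the margins are $\mathcal G$-measurable, so they are constant under each component of the law of $Z$. The conditional law of $\theta$ given the margins would then be purely atomic. The joint law would be carried by the measurable set of these atoms, which contains countably many values of $\theta$ for each value of the margins. That set is null for $\mathrm{Unif}[1,2]\otimes\nu$, contradicting the bound $1/2$.

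Some margins are therefore shared by uncountably many extreme laws. These laws are mutually singular by Section 7.1. ∎
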